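# Low-Rank Matrix Bandits within Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits on an arbitrary fixed arm set, where the mean reward is linear in an unknown $d_1\times d_2$ matrix of rank $r$ and $d_1\ge d_2$. The best published regret bound, $\tilde O(d_1\sqrt{d_2rT})$, exceeds the lower bound by a factor of $\sqrt{d_2/r}$. We analyze two elimination policies that test subspaces. The first has regret $\tilde O\big((d_1r+(d_1d_2)^{3/4}\sqrt r)\sqrt T\big)$ on every arm set, with no condition on the singular values. This settles the minimax regret whenever $d_1r^2\ge d_2^3$. The second handles bilinear arms with polynomially many right vectors and settles their minimax regret whenever $d_1r^2\ge d_2^2$. We also determine the minimax regret of linear bandits whose parameter lies in one of many known subspaces. Square matrices with unrestricted arms remain open.

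## 1 Introduction

In drug discovery and recommendation, an action often combines two objects, such as a compound and a protein or an item and a customer. A matrix $\Theta$ describes how their features interact, and a few latent factors usually explain most of that interaction. The *low-rank matrix bandit* models this situation: the learner selects a matrix $X$ and observes a noisy value of $\langle X,\Theta\rangle$ (Lu et al., 2021). When the arms have the form $X=xz^\top$, it is called a *bilinear bandit* (Jun et al., 2019).

A matrix of rank $r$ has about $d_1r$ free parameters, which gives the lower bound $\Omega(d_1r\sqrt T)$. For general arm sets, the known upper bound is $\tilde O(\sqrt{d_1d_2\cdot d_1r\cdot T})$. It multiplies the number of parameters by the ambient dimension. The analogous product is unavoidable in sparse linear bandits. Whether it is unavoidable for low-rank matrices on a fixed arm set has been an open question.

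In this work, we show that it is avoidable. The underlying reason is that the row space of a tall matrix can be located with far fewer samples than the matrix itself. Up to logarithms, the coefficients of $\sqrt T$ are as follows.

| Setting | Previous bound | Our bound | Minimax optimal when |
|---|---|---|---|
| Rank $r$, arbitrary arms | $d_1\sqrt{d_2r}$ | $d_1r+(d_1d_2)^{3/4}\sqrt r$ | $d_1r^2\ge d_2^3$ |
| Rank $r$, arms $xz^\top$ with polynomially many $z$ | $d_1\sqrt{d_2}$ | $d_1\sqrt r+d_1^{3/4}\sqrt{d_2}$ | $d_1r^2\ge d_2^2$ |
| One of $q$ subspaces of dimension $n$ in $\mathbb R^D$, with $\log q\le D$ | $\sqrt{D(n+\log q)}$ | $n+\sqrt D\,(n\log q)^{1/4}+\sqrt{D\log q}$ | $q\ge D^8$ |

The second row includes $d\times d$ matrices of rank at least $\sqrt d$. The first row gives no improvement when $d_1=d_2$, and we do not resolve that case.

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 presents the subspace test, which Sections 5 and 6 turn into two policies. Section 7 summarizes the algorithms. The proofs are in the appendix.

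## 2 Related Work

Linear bandits in dimension $D$ have regret $\tilde O(D\sqrt T)$ (Abbasi-Yadkori et al., 2011). If the parameter class has metric entropy $H$, the bound becomes $\tilde O(\sqrt{DHT})$ (Abbasi-Yadkori et al., 2012; Russo and Van Roy, 2013). This gives the previous bounds in the first and third rows of the table. Lu et al. (2021) apply that method to low-rank matrices, report it as $\tilde O((d_1+d_2)^{3/2}\sqrt{rT})$, and prove the parameter-counting lower bound. For fixed bilinear arm sets, Jang et al. (2021) obtain $\tilde O(\sqrt{d_1d_2(d_1+d_2)T})$, which removes the rank but keeps the dependence on the dimensions.

Another line of work first estimates the matrix and then runs a linear bandit near its singular subspaces (Jun et al., 2019; Kang et al., 2022; Jang et al., 2024). Its $\sqrt T$ guarantees depend on the smallest nonzero singular value and on the conditioning of the arms. Recent work extends the model to unknown links and to several objectives (Liu et al., 2026; Xue et al., 2026). Faster rates are known on Euclidean balls, where every direction can be queried (Lattimore and Hao, 2021; Huang et al., 2021). A related gap arises in multi-task bandits (Hu et al., 2021), and Yang et al. (2022) address it on the ball.

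We borrow several tools:

- Penalizing a subspace and its complement with two different weights, and bounding the resulting determinant in two blocks, appears in Jun et al. (2019). Bilaj et al. (2024) give the projection form that we use.
- A squared norm in dimension $n$ can be estimated with an error that scales as $\sqrt n$ (Baraud, 2002; Kong and Valiant, 2018). Foster et al. (2019) use this for model selection under an eigenvalue condition.
- Under isotropic noise, the two singular subspaces of a rectangular matrix have different estimation rates (Cai and Zhang, 2018).
- Our lower bounds combine soft covering (Han and Verdú, 1993) with Gaussian hypercontractivity (Nelson, 1973).

## 3 Problem Formulation

The learner knows the horizon $T$ and a nonempty compact arm set $\mathcal X$ in the Euclidean unit ball of $\mathbb R^D$. At round $t$, it selects $x_t\in\mathcal X$ and observes $y_t=\langle x_t,\theta\rangle+\eta_t$. Here $\|\theta\|\le1$, and $\eta_t$ is 1-subgaussian given the past and $x_t$. The regret is

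$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}\langle x,\theta\rangle-\langle x_t,\theta\rangle\Big).$$

For matrices, $D=d_1d_2$, the norm is the Frobenius norm, and $d_1\ge d_2\ge r$. The *minimax regret* is the expected regret of the best policy on the worst parameter, maximized over the allowed arm sets. The notation $\tilde O$ hides logarithmic factors, and $c,C$ denote absolute constants.

Our two policies use the following two assumptions, respectively. In both, $1\le n\le D$.

**Assumption 1.** The learner knows subspaces $E_1,\dots,E_q$ of dimension at most $n$. We write $\zeta=\min_j\operatorname{dist}(\theta,E_j)$. The learner need not know $\zeta$.

**Assumption 2.** The arm set is contained in the union of known subspaces $F_1,\dots,F_q$ of dimension at most $n$. Moreover, $\theta$ lies within distance $\tau=(24n\ell T)^{-1/2}$ of a known finite subset $\mathcal N$ of the unit ball.

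Here and below, for a confidence level $\delta\in(0,1)$, we put

$$\ell=\lceil\log(4T)\rceil,\qquad h=\log(7q^2\ell/\delta),\qquad \omega=\sqrt{nh}+h .$$

## 4 Subspace Learning

A random vector $\xi$ is 1-subgaussian if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|^2/2}$ for all $a$. Suppose that we observe

$$Y_1=\mu+\sigma\xi_1,\qquad Y_2=\mu+\sigma\xi_2,$$

where $\xi_1$ is 1-subgaussian and $\xi_2$ is 1-subgaussian given $\xi_1$.

A projection $P$ of rank $n$ can retain noise of squared norm $\sigma^2n$, and the amount varies with $P$. We therefore score $P$ by $\langle Y_1,PY_2\rangle$, in which the noise has mean zero.

**Lemma 1.** Let $A$ be symmetric, with $\|A\|_{\rm op}\le1$ and rank at most $2n$. With probability at least $1-5e^{-h}$,

$$|\langle Y_1,AY_2\rangle-\langle\mu,A\mu\rangle|\le2\sigma\sqrt h\,\|A\mu\|+3\sigma^2\omega .$$

Applying this lemma to differences of projections removes all dependence on $\|\mu\|$. We write $P^\perp=I-P$.

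**Lemma 2.** Let $\hat P$ maximize $\langle Y_1,PY_2\rangle$ over $q$ orthogonal projections of rank at most $n$. With probability at least $1-5qe^{-h}$,

$$\|\hat P^\perp\mu\|^2\le4\min_P\|P^\perp\mu\|^2+12\sigma^2\omega .$$

**Remark 1.** Estimating $\mu$ itself incurs a squared error of order $\sigma^2(n+h)$. Finding a subspace close to $\mu$ incurs only $\sigma^2(\sqrt{nh}+h)$. No separation between the subspaces is required.

## 5 Projection Learning with Phased Elimination

### 5.1 Basics of Phased Elimination

Phased elimination starts from $\mathcal A_1=\mathcal X$. In phase $i$, it calls an estimation routine on $\mathcal A_i$ with accuracy $\epsilon_i=2^{-i}$. The routine returns a continuous function $\hat f_i$, and the next active set is

$$\mathcal A_{i+1}=\Big\{x\in\mathcal A_i:\hat f_i(x)\ge\max_{\mathcal A_i}\hat f_i-400\epsilon_i\Big\}.\tag{1}$$

The following reduction is standard.

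**Lemma 3.** Suppose that, for each nonempty compact $\mathcal A\subseteq\mathcal X$ and each $\epsilon\in[(4T)^{-1/2},1/2]$, the routine makes between $\epsilon^{-2}$ and $\Gamma\epsilon^{-2}$ pulls, all in $\mathcal A$. Suppose also that, with probability at least $1-\delta/\ell$,

$$\sup_{x\in\mathcal A}|\hat f(x)-\langle x,\theta\rangle|\le200\epsilon+50\zeta .\tag{2}$$

Then $R_T\le6400\sqrt{\Gamma T}+100\ell\zeta T$ with probability at least $1-\delta$.

Our routines choose their arms greedily. Given a projection $P$ of rank at most $p$, the procedure $\mathrm{Design}(\mathcal A,P,p)$ starts from $V_0=\epsilon^2P+P^\perp$. For $i=1,\dots,p\ell$, it sets

$$z_i\in\arg\max_{x\in\mathcal A}\|x\|_{V_{i-1}^{-1}},\qquad V_i=V_{i-1}+z_iz_i^\top ,$$

where $\|x\|_V^2=x^\top Vx$. It returns these arms and the final matrix.

**Lemma 4.** If $\mathcal A$ lies in the unit ball, the final matrix $V$ satisfies $\|x\|_{V^{-1}}^2\le24$ for all $x\in\mathcal A$.

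### 5.2 Elimination with a Learned Projection

Our first routine has three steps.

**Probe.** Let $(z_i)$ and $V$ be the output of $\mathrm{Design}(\mathcal A,I,D)$. In each of two consecutive batches $b=1,2$, pull every $z_i$ exactly $k=\lceil\omega/\epsilon^2\rceil$ times. From the average rewards $\bar y_{ib}$, compute

$$\hat\theta_b=V^{-1}\sum_i\bar y_{ib}z_i .\tag{3}$$

**Select.** Put $W=25(V^{-1}+I)^{-1}$, and let $P_j$ be the orthogonal projection onto $W^{1/2}E_j$. Choose

$$\hat P\in\arg\max_{P\in\{P_1,\dots,P_q\}}\big\langle W^{1/2}\hat\theta_1,\;PW^{1/2}\hat\theta_2\big\rangle .\tag{4}$$

**Refine.** Let $(\tilde z_i)$ and $U$ be the output of $\mathrm{Design}(W^{-1/2}\mathcal A,\hat P,n)$. Pull every arm $W^{1/2}\tilde z_i$ exactly $k'=\lceil(n\ell+h)/\epsilon^2\rceil$ times. From the average rewards $\bar y_i$, return

$$\hat\vartheta=U^{-1}\sum_i\bar y_i\tilde z_i,\qquad \hat f(x)=\langle W^{-1/2}x,\hat\vartheta\rangle .\tag{5}$$

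The change of coordinates by $W$ replaces a conditioning assumption on the arms. The last step penalizes the complement of $\hat P$ without discarding it. Regression on the selected subspace alone could amplify the approximation error by $\sqrt n$.

### 5.3 Analysis

**Lemma 5.** Under Assumption 1, this routine meets the requirements of Lemma 3 with $\Gamma=6D\omega\ell+2n^2\ell^2$.

**Theorem 1.** Under Assumption 1, on every arm set and with probability at least $1-\delta$,

$$R_T\le C\sqrt{T\big(n^2\ell^2+D\ell(\sqrt{nh}+h)\big)}+100\ell\zeta T .$$

The next theorem shows that the dependence on $D$, $n$ and $q$ is optimal, once the bound is capped by the usual $\tilde O(D\sqrt T)$.

**Theorem 2.** Let $q\ge D^8$ and

$$\Psi=\min\big\{D^2,\;n^2+D\sqrt{n\log q}+D\log q\big\}.$$

There are $q$ subspaces of dimension $n$ with the following property. On the unit ball, with standard Gaussian noise and $T\ge\Psi$, every policy has $\mathbb ER_T\ge c\sqrt{\Psi T}$ for some $\theta$ of norm at most one in their union.

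Matrices with a given row space form a subspace of dimension $d_1r$, while the row spaces have entropy only $\tilde O(d_2r)$. This yields our main result for matrices.

**Corollary 1.** Let $\zeta_r$ be the Frobenius distance from $\Theta$ to the matrices of rank at most $r$. On every arm set, there is a policy with

$$\mathbb ER_T=\tilde O\Big(\big(d_1r+(d_1d_2)^{3/4}\sqrt r\big)\sqrt T+\zeta_rT\Big).$$

If $d_1r^2\ge d_2^3$ and $T\ge d_1^2r^2$, the minimax regret for rank at most $r$ is $\tilde\Theta(d_1r\sqrt T)$.

**Remark 2.** Corollary 1 improves the previous bound by a factor of order $\min\{\sqrt{d_2/r},(d_1/d_2)^{1/4}\}$. In the optimal regime, not knowing the row space costs only logarithmic factors. For $s$-sparse vectors, $n=s$ and $\log q\le s\log D$, so Theorem 1 recovers the familiar $\tilde O(\sqrt{sDT})$.

## 6 Subspace Certification with Phased Elimination

### 6.1 Certifying Subspaces of Arms

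Under Assumption 2, it is the arms that lie in subspaces. Our second routine fits an estimate that is accurate on half of the remaining subspaces. It uses Lemma 1 to identify those subspaces and then repeats on the rest.

We treat an arm lying in several $F_j$ as several copies, one for each index. Let $\mathcal A^j$ be the active arms with index $j$, and let $P_j$ now denote the projection onto $F_j$. Initially, $J$ contains all $j$ for which $\mathcal A^j$ is nonempty.

Let $V$ be the matrix of $\mathrm{Design}(\mathcal A,I,D)$, and let $(z_{ji})_i$ be the arms of $\mathrm{Design}(\mathcal A^j,P_j,n)$. Define positive semidefinite matrices $G_j$ and $Q_j$ by

$$G_j=\epsilon^2P_j+\sum_iz_{ji}z_{ji}^\top,\qquad \|\Delta\|_{Q_j}^2=\min_u\big(\|u\|_{G_j}^2+\|\Delta-u\|_V^2\big).\tag{6}$$

Put $H=h+\log|\mathcal N|$. While $J$ is nonempty, and for at most $\lfloor\log_2q\rfloor+1$ iterations, the routine performs two steps.

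**Fit.** Pull $m=n\ell\lceil H/\epsilon^2\rceil$ arms $z_{ji}$, each time drawing $j\in J$ and $i\le n\ell$ uniformly and independently. Let $\hat\vartheta\in\mathcal N$ minimize the squared error on these observations.

**Certify.** Run a fresh probe (3). For every $j\in J$ satisfying

$$\big\langle\hat\theta_1-\hat\vartheta,\;Q_j(\hat\theta_2-\hat\vartheta)\big\rangle\le123\epsilon^2,\tag{7}$$

set $\hat f(x)=\langle x,\hat\vartheta\rangle$ on $\mathcal A^j$ and remove $j$ from $J$.

If any indices remain at the end, their arms receive $\hat f=0$.

### 6.2 Analysis

**Lemma 6.** Under Assumption 2, this routine meets the requirements of Lemma 3 with $\zeta=0$ and $\Gamma=\ell\log_2(2q)(4D\omega+2nH)$.

**Theorem 3.** Under Assumption 2, with probability at least $1-\delta$,

$$R_T\le C\sqrt{T\ell\log(2q)\big(D(\sqrt{nh}+h)+n\log|\mathcal N|\big)} .$$

**Corollary 2.** Suppose that $\Theta$ has rank at most $r$ and that every arm has the form $xz^\top$, where $z$ takes at most $q$ values. The admissible vectors $x$ are arbitrary and may depend on $z$. Hiding also powers of $\log q$, there is a policy with

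$$\mathbb ER_T=\tilde O\Big(\big(d_1\sqrt r+d_1^{3/4}\sqrt{d_2}\big)\sqrt T\Big).$$

If $d_1r^2\ge d_2^2$, $q\ge r$ and $T\ge d_1^2r^2$, the minimax regret over these arm sets is $\tilde\Theta(d_1\sqrt{rT})$.

**Remark 3.** For $d\times d$ matrices with $r\ge\sqrt d$, the minimax regret on these arm sets is $\tilde\Theta(d\sqrt{rT})$. The previous upper bound was $\tilde O(d^{3/2}\sqrt T)$.

## 7 Algorithms

The two policies share their outer loop and differ only in the estimation routine.

**Algorithm 1.** Set $\mathcal A_1=\mathcal X$. For $i=1,2,\dots$, perform the following steps, stopping as soon as $T$ pulls have been made.

1. Set $\mathcal A=\mathcal A_i$ and $\epsilon=2^{-i}$.
2. Compute $\hat f_i$ with one of the two routines.
   - Under Assumption 1, probe by (3), select by (4), and refine by (5).
   - Under Assumption 2, form (6), then alternate fitting with the test (7).
3. Form $\mathcal A_{i+1}$ by (1).

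Every pull uses an active arm, so the exploration cost shrinks with $\epsilon$. The selection and fitting steps enumerate finite families. For matrices these families are exponentially large, so our guarantees are statistical.

## 8 Discussion and Outlook

On a fixed arm set, the product of ambient dimension and parameter count can overstate the difficulty of a structured linear bandit. For a union of many subspaces, we determined the correct replacement up to logarithms. For low-rank matrices, this gives the minimax regret on arbitrary arm sets when $d_1r^2\ge d_2^3$. Our second policy gives it for bilinear arms with few right vectors when $d_1r^2\ge d_2^2$.

Outside these regimes, we do not claim that our matrix bounds are tight. Theorem 2 uses random subspaces, so it does not apply to matrices. It does show that improving Corollary 1 for square matrices requires more structure than the dimension and the number of the candidate subspaces. Efficient implementations and changing arm sets are further directions.

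## Appendix A: Notations

| Notation | Meaning |
|---|---|
| $D$, $n$, $q$ | Ambient dimension, subspace dimension, number of subspaces |
| $E_j$, $F_j$ | Subspaces for the parameter and for the arms |
| $\zeta$ | Distance from $\theta$ to the nearest $E_j$ |
| $\ell$, $h$, $\omega$ | $\lceil\log(4T)\rceil$, $\log(7q^2\ell/\delta)$, $\sqrt{nh}+h$ |
| $\mathcal A$, $\epsilon$ | Active set and accuracy of a phase |
| $V$, $U$, $G_j$ | Design matrices |
| $W$, $Q_j$ | Matrices used for selection and for certification |

## Appendix B: Proof of Theorem 1

We first record a tail bound. Let $\xi$ be 1-subgaussian, let $\Pi$ be a projection of rank at most $s$, and let $G$ be an independent standard Gaussian vector. Then

$$\mathbb Ee^{\|\Pi\xi\|^2/4}=\mathbb Ee^{\langle\Pi G,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi G\|^2/4}\le2^{s/2}.$$

Markov's inequality gives

$$\mathbb P\big(\|\Pi\xi\|^2>\tfrac32s+4h\big)\le e^{-h}.\tag{8}$$

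**Proof of Lemma 1.** The difference equals

$$\sigma\langle A\mu,\xi_1+\xi_2\rangle+\sigma^2\langle A\xi_1,\xi_2\rangle .$$

The vector $(\xi_1+\xi_2)/\sqrt2$ is 1-subgaussian. Hence the first inner product has absolute value at most $2\sqrt h\|A\mu\|$, except with probability $2e^{-h}$.

By (8), $\|A\xi_1\|^2\le3n+4h$, except with probability $e^{-h}$. Given $\xi_1$, the second inner product has absolute value at most $\sqrt{2h}\|A\xi_1\|$, except with probability $2e^{-h}$. Finally, $\sqrt{6nh+8h^2}\le3\omega$. ∎

**Proof of Lemma 2.** Let $P_*$ attain the minimum. Each matrix $P-P_*$ has operator norm at most one and rank at most $2n$, so we apply Lemma 1 to all $q$ of them.

Put $a=\|P_*^\perp\mu\|$, $b=\|\hat P^\perp\mu\|$ and $A=\hat P-P_*=P_*^\perp-\hat P^\perp$. Then $\langle\mu,A\mu\rangle=a^2-b^2$ and $\|A\mu\|\le a+b$. By the choice of $\hat P$,

$$0\le\langle Y_1,AY_2\rangle\le a^2-b^2+2\sigma\sqrt h\,(a+b)+3\sigma^2\omega .$$

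We have $2\sigma\sqrt h\,a\le a^2+\sigma^2h$ and $2\sigma\sqrt h\,b\le b^2/2+2\sigma^2h$. Since $h\le\omega$, it follows that $b^2/2\le2a^2+6\sigma^2\omega$. ∎

**Proof of Lemma 3.** Phase $i$ starts only if $4^{i-1}\le T$. Thus $\epsilon_i\ge(4T)^{-1/2}$, and there are at most $\ell$ phases. With probability at least $1-\delta$, (2) holds in every completed phase. We work on that event.

Let $v_i$ be the best mean reward in $\mathcal A_i$. If an arm attaining $v_i$ is eliminated, then by (1) and (2) the maximizer of $\hat f_i$ has mean at least $v_i-100\zeta$. This maximizer survives, so $v_{i+1}\ge v_i-100\zeta$ in all cases.

Every survivor has mean at least $v_i-800\epsilon_i-100\zeta$. Hence every arm pulled in phase $i$ has gap at most $1600\epsilon_i+100\ell\zeta$. For $i=1$ this holds because all gaps are at most 2.

Phase $i$ lasts at most $\min\{T,\Gamma4^i\}$ rounds, and

$$\sum_i\min\{T2^{-i},\Gamma2^i\}\le4\sqrt{\Gamma T}.$$

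This proves the claim. ∎

**Proof of Lemma 4.** Put $s=p\ell$ and $w=\max_{x\in\mathcal A}\|x\|^2_{V_s^{-1}}$. The greedy maxima are nonincreasing, so the matrix determinant lemma gives

$$(1+w)^s\le\frac{\det V_s}{\det V_0}.$$

Split $V_0^{-1/2}V_sV_0^{-1/2}$ into blocks along $P$ and $P^\perp$. By Fischer's inequality, its determinant is at most the product of the determinants of the two diagonal blocks. These blocks exceed the identity by positive semidefinite matrices of trace at most $s/\epsilon^2$ and $s$, respectively. Therefore

$$s\log(1+w)\le p\log\Big(1+\frac{s}{p\epsilon^2}\Big)+s .$$

Since $\epsilon^{-2}\le4T$, we have $\log(1+\ell/\epsilon^2)\le\log(1+\ell)+\log(4T)\le2\ell$. Thus $w\le e^3-1<24$. ∎

**Proof of Lemma 5.** We condition on the history before the call. Let $\bar\eta_{ib}$ be the averaged noises of the probe, and put

$$\theta'=\theta-\epsilon^2V^{-1}\theta,\qquad \xi_b=\sqrt k\,V^{-1/2}\sum_i\bar\eta_{ib}z_i .$$

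Because $\sum_iz_iz_i^\top\preceq V$, each $\xi_b$ is 1-subgaussian given the history before its batch. Because $V\succeq\epsilon^2I$,

$$\hat\theta_b=\theta'+k^{-1/2}V^{-1/2}\xi_b,\qquad\|\theta'-\theta\|_V\le\epsilon .\tag{9}$$

*Selection.* We have $W\preceq25V$ and $W\preceq25I$. By Lemma 4, every $x\in\mathcal A$ satisfies $\|x\|_{W^{-1}}^2\le(24+1)/25=1$. Hence $W^{-1/2}\mathcal A$ lies in the unit ball.

Put $\vartheta=W^{1/2}\theta$ and $\mu=W^{1/2}\theta'$. Then

$$\|\vartheta\|\le5,\qquad\|\mu-\vartheta\|\le5\epsilon,\qquad\min_j\|P_j^\perp\mu\|\le5\epsilon+5\zeta .$$

The vectors $W^{1/2}\hat\theta_b$ follow the model of Section 4 with $\sigma=5/\sqrt k$, so $\sigma^2\omega\le25\epsilon^2$. Lemma 2 gives $\|\hat P^\perp\mu\|\le28\epsilon+10\zeta$, and therefore

$$\|\hat P^\perp\vartheta\|\le33\epsilon+10\zeta .$$

*Refinement.* Put $\Lambda=\epsilon^2\hat P+\hat P^\perp$, let $Z$ have rows $\tilde z_i^\top$, and let $\bar\eta\in\mathbb R^{n\ell}$ collect the averaged noises. Since $U=\Lambda+Z^\top Z$,

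$$\hat\vartheta-\vartheta=U^{-1}(Z^\top\bar\eta-\Lambda\vartheta),\qquad\text{so}\qquad\|\hat\vartheta-\vartheta\|_U\le\|\bar\eta\|+\|\vartheta\|_\Lambda .$$

Given the probe, $\sqrt{k'}\bar\eta$ is 1-subgaussian. By (8), $\|\bar\eta\|\le2\epsilon$, except with probability $e^{-h}$. Moreover,

$$\|\vartheta\|_\Lambda\le\epsilon\|\vartheta\|+\|\hat P^\perp\vartheta\|\le38\epsilon+10\zeta .$$

Lemma 4 gives $\|W^{-1/2}x\|_{U^{-1}}\le5$ on $\mathcal A$, so (2) follows from Cauchy–Schwarz.

The failure probability is at most $(5q+1)e^{-h}\le\delta/\ell$. The number of pulls is $2D\ell k+n\ell k'$, which lies between $\epsilon^{-2}$ and $(6D\omega\ell+2n^2\ell^2)\epsilon^{-2}$. ∎

**Proof of Theorem 1.** Combine Lemmas 3 and 5. ∎

For lower bounds we use Theorem 24.2 of Lattimore and Szepesvári (2020).

> **Ball bound.** On the unit ball of $\mathbb R^n$, with standard Gaussian noise and $n\le2T$, every policy has expected regret at least $n\sqrt T/(16\sqrt3)$ for some $\theta$ with $\|\theta\|^2=n^2/(48T)$.

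It also applies when $\theta$ ranges over an $n$-dimensional subspace of $\mathbb R^D$ and the arms form the unit ball of $\mathbb R^D$. Indeed, projecting the arms onto that subspace changes no reward.

**Proof of Corollary 1.** Take a $1/T$-net, in operator norm, of the $d_2\times r$ matrices with orthonormal columns. By the volume bound, it can be chosen with at most $(3T)^{d_2r}$ elements. To each element $B$ we associate the subspace $\{AB^\top:A\in\mathbb R^{d_1\times r}\}$, of dimension $n=d_1r$.

A best rank-$r$ approximation of $\Theta$ has the form $A_0B_0^\top$, where $\|A_0\|_F\le1$ and $B_0$ has orthonormal columns. Hence $\zeta\le\zeta_r+1/T$.

With $\delta=1/T$, we have $h=\tilde O(d_2r)$ and $\omega=\tilde O(r\sqrt{d_1d_2})$. Theorem 1 now gives the upper bound. If $d_1r^2\ge d_2^3$, the term $d_1r$ dominates, and the ball bound with $n=d_1r$ matches it. ∎

## Appendix C: Proof of Theorem 2

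The next lemma shows that a union of random subspaces behaves like the whole space until the learner has spent a certain measurement budget.

**Lemma 7.** There is an absolute constant $D_0$ for which the following holds. Let $D\ge D_0$, $q\ge D^8$, and

$$\kappa=\tfrac1{400}\min\big\{D,\sqrt{n\log q}+\log q\big\}.$$

There exist matrices $A_1,\dots,A_q\in\mathbb R^{D\times n}$ of rank $n$ with the property below. Let $\gamma=N(0,I_D)$. Let $\nu$ be the law of $A_jw$, where $j\in\{1,\dots,q\}$ and $w\in\{\pm n^{-1/2}\}^n$ are uniform and independent.

Consider any randomized adaptive experiment on an unknown vector $g$. It makes a bounded number of observations $\langle a_t,g\rangle+N(0,1)$, subject to $\sum_t\|a_t\|^2\le\kappa$. For every event $\mathcal B$ and every vector $v$ with $\|v\|\le1$ that are determined by its transcript and its internal randomness,

$$\mathbb P_{g\sim\nu}\Big(\mathcal B,\ \|g\|\le2\sqrt D,\ \|g\|-\langle v,g\rangle\ge\tfrac14\sqrt D\Big)\ge\mathbb P_{g\sim\gamma}(\mathcal B)-\tfrac14 .$$

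**Proof.** Take $D_0$ large enough that $\kappa\ge1$, and put $K=100\kappa$.

*Step 1: the Gaussian prior.* Under $\gamma$, the posterior is $N(m,(I+M)^{-1})$ for some mean $m$, where $M=\sum_ta_ta_t^\top$. Its density with respect to $\gamma$ is

$$L_{m,M}(g)=\det(I+M)^{1/2}\exp\Big(\tfrac12\|g\|^2-\tfrac12\|g-m\|_{I+M}^2\Big).$$

The law of total variance gives

$$\mathbb E\|m\|^2=\mathbb E\operatorname{tr}\big(I-(I+M)^{-1}\big)\le\kappa,$$

and hence $\mathbb E\langle v,g\rangle^2\le\kappa+1$. Inserting the same identity into the formula for Gaussian relative entropy gives

$$\mathbb E\log L_{m,M}(g)=\tfrac12\mathbb E\log\det(I+M)\le\kappa/2 .$$

The negative part of $\log L_{m,M}(g)$ has mean at most $1/e$, because $-s\log s\le1/e$.

Now consider the four conditions

$$0.9\sqrt D\le\|g\|\le2\sqrt D,\quad\langle v,g\rangle\le0.4\sqrt D,\quad\|m\|\le\sqrt D,\quad L_{m,M}(g)\le e^K.\tag{10}$$

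The first fails with probability at most $0.01$ when $D_0$ is large. By Markov's inequality, the others fail with probabilities at most $0.04$, $0.01$ and $0.02$. Thus (10) holds with probability at least $0.9$ under $\gamma$.

*Step 2: a class of test functions.* Let $\operatorname{clip}$ denote truncation to $[0,1]$, and define

$$\phi_v(g)=\mathbf 1\{\|g\|\le2\sqrt D\}\operatorname{clip}\Big(\frac{4(\|g\|-\langle v,g\rangle)}{\sqrt D}-1\Big),\qquad f_{m,M,v}=\min\{L_{m,M},e^K\}\,\phi_v .$$

Let $\mathcal F$ consist of these functions for $\|m\|\le\sqrt D$, $M\succeq0$, $\operatorname{tr}M\le\kappa$ and $\|v\|\le1$. Every $f\in\mathcal F$ satisfies $0\le f\le e^K$ and $\gamma(f)\le1$, where $\gamma(f)=\int f\,d\gamma$.

The parameters range over a convex set of dimension at most $3D^2$ and diameter $O(D)$. For $\|g\|\le2\sqrt D$, both $\log L_{m,M}(g)$ and $\phi_v(g)$ are $\operatorname{poly}(D)$-Lipschitz in the parameters. So the map from parameters to $f_{m,M,v}$ is $e^K\operatorname{poly}(D)$-Lipschitz in the supremum norm. Since $K\le D$, the class $\mathcal F$ contains a $0.01$-net of size at most $e^{CD^3}$.

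*Step 3: random subspaces.* Draw the $A_j$ with independent standard Gaussian entries. They have rank $n$ almost surely. Fix $f\in\mathcal F$ and put $S_j=\mathbb E_wf(A_jw)$. Since $A_jw\sim\gamma$ for each $w$, we have $\mathbb ES_j=\gamma(f)$.

Gaussian hypercontractivity (Nelson, 1973) states that standard Gaussian vectors $g,g'$ with cross-covariance $\rho I$ satisfy

$$\mathbb Ef(g)f(g')\le\|f\|^2_{L^{1+|\rho|}(\gamma)} .$$

For our $f$, the right side is at most $e^{2K|\rho|}$.

Let $w'$ be an independent copy of $w$. The vectors $A_jw$ and $A_jw'$ have cross-covariance $\rho I$ with $\rho=\langle w,w'\rangle$, which is an average of $n$ independent signs. Using also $S_j\le e^K$, we get

$$\mathbb ES_j^2\le\min\big\{e^K,\;2e^{2K^2/n}\big\}\le2\sqrt q .$$

The last inequality holds because $K\le\frac12\max\{\log q,\sqrt{n\log q}\}$.

Since $S_j\ge0$, we have $\mathbb Ee^{-\lambda S_j}\le\exp(-\lambda\mathbb ES_j+\lambda^2\mathbb ES_j^2/2)$ for $\lambda\ge0$. Chernoff's method, applied to $\nu(f)=q^{-1}\sum_jS_j$, gives

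$$\mathbb P\big(\nu(f)<\gamma(f)-0.1\big)\le e^{-\sqrt q/400}.$$

We have $\sqrt q\ge D^4$, so a union bound over the net succeeds when $D_0$ is large. We may therefore fix matrices for which

$$\nu(f)\ge\gamma(f)-0.12\qquad\text{for all }f\in\mathcal F.\tag{11}$$

This choice does not depend on the experiment.

*Step 4: change of measure.* By Bayes' rule, $L_{m,M}(g)$ is the density of the transcript given $g$ with respect to its marginal law under $\gamma$. Using (11) and then (10),

$$\begin{aligned}
\mathbb E_\nu[\mathbf 1_{\mathcal B}\,\phi_v(g)]
&=\mathbb E_\gamma\big[\mathbf 1_{\mathcal B}\,\nu(L_{m,M}\phi_v)\big]\\
&\ge\mathbb E_\gamma\big[\mathbf 1_{\mathcal B}\,\mathbf 1\{\|m\|\le\sqrt D\}\,\gamma(f_{m,M,v})\big]-0.12\\
&\ge\mathbb P_\gamma\big(\mathcal B\text{ and (10) hold}\big)-0.12\\
&\ge\mathbb P_\gamma(\mathcal B)-0.22 .
\end{aligned}$$

The third line uses $\phi_v(g)=1$ under (10). The left side is at most the probability in the lemma. ∎

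**Proof of Theorem 2.** For any family of $n$-dimensional subspaces, the ball bound gives regret at least $cn\sqrt T$. This proves the theorem when $D<D_0$, after adjusting $c$.

For $D\ge D_0$, let $E_j$ be the range of $A_j$ from Lemma 7. Put

$$\alpha=\sqrt{\kappa D/T}\le\tfrac1{20},\qquad\theta=\alpha g/\sqrt D,\qquad g\sim\nu .$$

A policy on the unit ball is an experiment with $a_t=\alpha x_t/\sqrt D$, and it respects the budget $\kappa$. With $v=T^{-1}\sum_tx_t$, its regret is

$$R_T=\frac{T\alpha}{\sqrt D}\big(\|g\|-\langle v,g\rangle\big).$$

Apply Lemma 7 with the sure event. With probability at least $3/4$, we have both $\|\theta\|\le1$ and $R_T\ge T\alpha/4$. Since regret is nonnegative, some admissible $\theta$ has expected regret at least $\frac3{16}\sqrt{\kappa DT}$.

Finally, $n^2+\kappa D\ge\Psi/400$, so the larger of the two lower bounds is at least $c\sqrt{\Psi T}$. ∎

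## Appendix D: Proof of Theorem 3

**Proof of Lemma 6.** Taking $u=\Delta$ and $u=0$ in (6) gives $Q_j\preceq G_j$ and $Q_j\preceq V$. In particular, $Q_j$ has rank at most $n$.

Let $x\in\mathcal A^j$. Since $x\in F_j$, Lemma 4 gives $|\langle x,u\rangle|=|\langle x,P_ju\rangle|\le5\|u\|_{G_j}$. It also gives $|\langle x,\Delta-u\rangle|\le5\|\Delta-u\|_V$. Choosing the minimizing $u$ in (6), we obtain

$$|\langle x,\Delta\rangle|\le5\sqrt2\,\|\Delta\|_{Q_j}.\tag{12}$$

We now analyze one iteration, conditionally on its past.

*Fitting.* For $\vartheta\in\mathcal N$, put $e_t=\langle x_t,\vartheta-\theta\rangle$ and $\rho(\vartheta)=\mathbb Ee_t^2$. The excess squared error of $\vartheta$ over $\theta$ is

$$\mathcal L(\vartheta)=\sum_{t=1}^m(e_t^2-2\eta_te_t).$$

Since $|e_t|\le2$, subgaussianity gives, conditionally on earlier rounds,

$$\mathbb E\exp\big(-(e_t^2-2\eta_te_t)/4\big)\le\mathbb E\exp(-e_t^2/8)\le1-\rho(\vartheta)/16 .$$

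By Markov's inequality and a union bound, except with probability $e^{-h}$,

$$\mathcal L(\vartheta)\ge m\rho(\vartheta)/4-4H\qquad\text{for all }\vartheta\in\mathcal N .$$

Let $\vartheta_0\in\mathcal N$ be within distance $\tau$ of $\theta$. In the same way, $\mathbb Ee^{\mathcal L(\vartheta_0)/4}\le e^{3m\tau^2/8}$. Thus $\mathcal L(\vartheta_0)\le\frac32m\tau^2+4H$, except with probability $e^{-h}$. Since $\mathcal L(\hat\vartheta)\le\mathcal L(\vartheta_0)$,

$$n\ell\,\rho(\hat\vartheta)\le n\ell\big(6\tau^2+32H/m\big)\le33\epsilon^2 .$$

Put $\Delta=\theta-\hat\vartheta$. The average of $\|\Delta\|_{G_j}^2$ over $j\in J$ is at most $4\epsilon^2+33\epsilon^2$. By Markov's inequality, at least half of the indices in $J$ satisfy $\|\Delta\|_{Q_j}\le9\epsilon$.

*Certification.* The probe is fresh, so (9) holds conditionally on $\hat\vartheta$. Put $b_j=\|\theta'-\hat\vartheta\|_{Q_j}$. Since $Q_j\preceq V$, we have $\big|b_j-\|\Delta\|_{Q_j}\big|\le\epsilon$.

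Apply Lemma 1 with

$$A=V^{-1/2}Q_jV^{-1/2},\qquad\mu=V^{1/2}(\theta'-\hat\vartheta),\qquad\sigma=k^{-1/2}.$$

Here $0\preceq A\preceq I$, so $\|A\mu\|\le b_j$. Except with probability $5qe^{-h}$, the statistic $s_j$ in (7) therefore satisfies

$$|s_j-b_j^2|\le2\epsilon b_j+3\epsilon^2\qquad\text{for all }j\in J .$$

This has two consequences.

- If $\|\Delta\|_{Q_j}\le9\epsilon$, then $b_j\le10\epsilon$ and $s_j\le123\epsilon^2$. So at least half of $J$ is removed.
- If $s_j\le123\epsilon^2$, then $b_j\le13\epsilon$ and $\|\Delta\|_{Q_j}\le14\epsilon$. By (12), the error on $\mathcal A^j$ is at most $100\epsilon$.

Thus $J$ is empty after at most $\lfloor\log_2q\rfloor+1\le q$ iterations, and (2) holds. The total failure probability is at most $q(5q+2)e^{-h}\le\delta/\ell$. Each iteration makes $m+2D\ell k$ pulls, which lies between $\epsilon^{-2}$ and $\ell(2nH+4D\omega)\epsilon^{-2}$. ∎

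**Proof of Theorem 3.** Combine Lemmas 3 and 6, using $nh\le D\omega$. ∎

**Proof of Corollary 2.** *Upper bound.* The arms lie in the $q$ subspaces $\{xz^\top:x\in\mathbb R^{d_1}\}$, so $n=d_1$. Write $\Theta=AB^\top$, where $\|A\|_F\le1$ and $B$ has orthonormal columns. Nets of radius $\tau/2$ for the two factors give

$$\log|\mathcal N|\le(d_1+d_2)r\log(1+4/\tau).$$

Theorem 3 with $\delta=1/T$ gives the upper bound. Its first term dominates when $d_1r^2\ge d_2^2$.

*Lower bound.* Write $d=d_1$. If $r<8$, or if $d$ is bounded by an absolute constant, the ball bound on a single column suffices. So assume that $r\ge8$ and that $d$ is large.

Apply Lemma 7 in dimension $d$, with $n=1$ and $q'=\lceil e^{d/1000}\rceil$ subspaces. Then $cd\le\kappa\le d$, and $\nu$ is supported on at most $2q'$ nonzero vectors. Let $\mathcal C$ be the set of their normalizations, and take the arm set

$$\mathcal X=\{x\,\mathbf e_j^\top:x\in\mathcal C,\ j\le r\},$$

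where the $\mathbf e_j$ are standard basis vectors. Put $\alpha^2=\kappa dr/(4T)$. For $j\le r$, let column $j$ of $\Theta$ be $\alpha g_j/\sqrt d$, and let the remaining columns be zero.

First draw all $g_j$ independently from $\gamma$. Given a policy, some column $j$ is pulled at most $T/r$ times in expectation. Let $\mathcal B$ be the event that both of the following hold:

- Column $j$ is pulled at most $4T/r$ times.
- Every $g_i$ with $i\ne j$ satisfies $\|g_i\|\le2\sqrt d$ and $\max_{x\in\mathcal C}\langle x,g_i\rangle\le\sqrt d/8$.

The first condition fails with probability at most $1/4$. The second fails with probability at most $r(e^{-d/2}+2q'e^{-d/128})\le1/4$. Hence $\mathbb P_\gamma(\mathcal B)\ge1/2$.

Now consider the following experiment on $g_j$. It draws the other columns itself, simulates the policy, and stops if the policy requests more than $4T/r$ pulls of column $j$. This experiment respects the budget $\kappa$ and determines $\mathcal B$. By Lemma 7 with $v=0$, when $g_j\sim\nu$ the event $\mathcal B$ holds together with

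$$\tfrac14\sqrt d\le\|g_j\|\le2\sqrt d$$

with probability at least $1/4$.

On that event, $\|\Theta\|_F^2\le4r\alpha^2\le1$. The arm $(g_j/\|g_j\|)\mathbf e_j^\top$ has mean at least $\alpha/4$. At least $T/2$ pulls go to other columns and have mean at most $\alpha/8$. The regret is therefore at least $T\alpha/16$.

Consequently, some admissible matrix of rank at most $r$ has expected regret at least $T\alpha/64\ge c\,d_1\sqrt{rT}$. ∎
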